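\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amsmath}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Convergence Rates for the Turnpike Property\\ in Incomplete Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
In this paper we determine how fast the optimal portfolios of two long-term investors approach each other in a general semimartingale market with convex trading constraints. The benchmark investor has relative risk aversion between two positive constants $\gamma_1\le\gamma_2$. The other investor has a concave, possibly nonsmooth utility whose marginal utility agrees with the benchmark at large wealth $z$ up to a relative error $O(z^{-\nu})$, $0<\nu\le1$. We measure the distance between their wealth processes and portfolios in probability under the myopic measure and bound it by a power of the discount factor, uniformly over markets. The Black--Scholes exponent $\nu$ remains valid if prices are continuous and the constraint is a cone. It also remains valid for a power or logarithmic benchmark whose portfolio never loses more than a fixed fraction of its value in one jump. For continuous prices and a general convex constraint the exponent is $\min\{\nu,(1+\sqrt{\gamma_1/\gamma_2})/2\}$, up to a logarithmic factor in the borderline case. With arbitrary jumps it is $\min\{\nu,1/2\}$. None of these exponents can be improved, and the Black--Scholes rate already fails in an unconstrained L\'evy market with two stocks.

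\section{Introduction}
A portfolio turnpike theorem says that two investors whose preferences agree at high wealth trade almost identically when the horizon is far away. Such theorems are proved by Huberman and Ross (1983) in discrete time, by Cox and Huang (1992) and Huang and Zariphopoulou (1999) for lognormal prices, by Dybvig et al.\ (1999) for complete markets, and by Guasoni et al.\ (2014) for incomplete semimartingale markets with a power benchmark. To use a turnpike theorem one must also know how long the horizon has to be.

Bian and Zheng (2015, Theorem 3.13) answer that question in the Black--Scholes model with interest rate $r>0$. In primal terms their hypothesis is
\begin{equation}\label{i1}
U'(z)/U_0'(z)=1+O(z^{-\nu}),\quad z\to\infty,\qquad 0<\nu\le1,
\end{equation}
where $U_0$ is a power or logarithmic utility ($\nu=\alpha_1/(1-q)$ in their notation). They show that the optimal feedback for $U$ differs from the Merton rule by $O(e^{-r\nu T})$, and they ask whether the rate survives in stochastic volatility and L\'evy models. Bian and Zheng (2019) add consumption. The closest later work is Yamamichi (2025), who obtains the rate $B^\nu$ in complete factor models, where $B$ is the price of the zero-coupon bond and the benchmark has constant relative risk aversion at least one. His results cover the myopic demand for nonlinear factors and the hedging demand for quadratic term structure models.

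All these proofs use one state price density that serves both investors. In an incomplete market each investor has a different one, and Yamamichi (2025) leaves this case open. Our contribution is to find the optimal rate without assuming completeness, a Markov structure, a smooth utility or a power benchmark. The answer is not always $B^\nu$.

Let $X$ and $Z$ be the optimal wealth processes for $U$ and $U_0$ with the same initial wealth $x$. We assume (\ref{i1}) and that the relative risk aversion of $U_0$ lies in $[\gamma_1,\gamma_2]\subset(0,\infty)$. As in Guasoni et al.\ (2014), we measure the error through the ratio $R=X/Z$ and its quadratic variation,
\begin{equation}\label{D}
D_t=\max\Big\{\sup_{u\le t}|R_u-1|,\ [R]_t^{1/2}\Big\},
\end{equation}
under the myopic measure $Q$, whose density is proportional to $Z_TU_0'(Z_T)$. In a diffusion model $[R]_t=\int_0^tR_u^2|\sigma_u^\top(\pi_u-\pi^0_u)|^2du$, so $D$ controls the whole difference of the two portfolios, hedging demands included. We say that the convergence exponent is $\kappa$ if
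\begin{equation}\label{i2}
Q(D_T>\lambda)\le \frac{C}{\lambda}\Big(\frac Bx\Big)^{\kappa},\qquad 0<\lambda\le1,
\end{equation}
where $C$ does not depend on the horizon, the initial wealth or the market. With
$$\nu_*=\frac12\Big(1+\sqrt{\gamma_1/\gamma_2}\Big),$$
the main results are as follows.

\begin{center}
\begin{tabular}{llllc}
\hline
Prices & Constraint & Benchmark & Exponent & Theorem\\
\hline
continuous & cone & general & $\nu$ & \ref{full}\\
jumps as in (P) & convex & power or log & $\nu$ & \ref{full}\\
continuous & convex & general & $\min\{\nu,\nu_*\}$ & \ref{convex}\\
arbitrary & convex & general & $\min\{\nu,1/2\}$ & \ref{general}\\
\hline
\end{tabular}
\end{center}

\noindent Condition (P) requires that the discounted benchmark wealth keeps at least a fraction $1/J$ of its value at every jump, and $C$ is then proportional to $J$. In the third row there is an extra logarithmic factor when $\nu=\nu_*<1$. Every exponent in the table is best possible.

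For a power benchmark this answers the question of Bian and Zheng in the metric (\ref{D}). Their rate holds in every stochastic volatility model with continuous prices. It also holds in every L\'evy model with positive prices in which the Merton portfolio has no short position and keeps some money in the bank. It does not hold in all L\'evy models: Theorem \ref{levy} gives one in which $U=U_0$ at large wealth and yet the error is at least of order $e^{-(1/2+\epsilon)rT}$. On a fixed initial time interval the upper bounds pass from $Q$ to the physical measure under a contiguity condition (Corollary \ref{physical}). The distance (\ref{D}) integrates the portfolios over time. We do not claim an upper bound for a feedback function at a single instant, and such a function need not exist in our setting.

The proofs study the pair $(R,Y)$, where $Y$ is the ratio of the two marginal utility processes. Both are $Q$-supermartingales, their product is a martingale, and $(R_T,Y_T)$ lies near a decreasing curve through $(1,1)$. The resulting inequality $E^Q[(R_T-1)(Y_T-1)]\ge0$ underlies the theorem of Guasoni et al.\ (2014), and Xing (2017) uses an analogue to obtain rates for perturbations of exponential utility. By itself it gives the exponent $\min\{\nu,1/2\}$. To go further we carry the terminal relation back to all stopping times, which replaces the PDE maximum principle of Bian and Zheng. For general constraints we use instead the weak type function of Burkholder (1984). The number $1/\nu_*$ equals $2K/(K+1)$ with $K=\sqrt{\gamma_2/\gamma_1}$. This is the critical exponent for planar elliptic equations, see Astala (1994) and Astala et al.\ (2008), and our matching example adapts the staircase laminates of Faraco (2003).

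Section 2 describes the market and derives the optimality conditions. Section 3 proves the bound that holds in every market. Section 4 establishes the full rate, Section 5 treats general convex constraints, and Section 6 shows that the exponents are sharp. Section 7 concludes.

\section{Market Model and Optimality Conditions}
Let $(\Omega,{\cal F},\{{\cal F}_t\}_{t\le T},P)$ satisfy the usual conditions, with ${\cal F}_0$ trivial and ${\cal F}={\cal F}_T$. The safe asset $N$ is a semimartingale with $N>0$, $N_->0$, $N_0=1$ and
$$N_T\ge 1/B$$
for a constant $B>0$. The basic example is $N_t=e^{rt}$, $B=e^{-rT}$. With stochastic interest rates $N$ may be the normalized price of a zero-coupon bond, and $B$ is then its initial price.

The cumulative returns of $n$ stocks, in units of $N$, form a semimartingale $L$. We say that prices are continuous if $L$ is continuous. The constraint is a closed convex set ${\cal K}\subset\mathbb R^n$ containing $0$. A wealth process is a nonnegative process $X=N\tilde X$ with
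$$\tilde X_t=X_0+\int_0^t\tilde X_{u-}\pi_u^\top dL_u,\qquad X_0>0,$$
where $\pi$ is predictable with values in ${\cal K}$, such that $X$ stays at zero once $X$ or $X_-$ vanishes. The set ${\cal X}(x)$ of wealth processes starting from $x$ is convex and contains $xN$. It is also closed under switching: at a stopping time $\tau$, on an event in ${\cal F}_\tau$, one may adopt the proportions of any wealth process that is still positive.

\begin{assumption}\label{utility}
$U_0\in C^2(0,\infty)$, and $g=U_0'>0$ satisfies $\gamma_1\le -zg'(z)/g(z)\le\gamma_2$ for constants $0<\gamma_1\le\gamma_2$. The function $U:(0,\infty)\to\mathbb R$ is increasing and concave, and for some $0<\nu\le1$ its one-sided derivatives satisfy
$$U'_\pm(z)/g(z)=1+O(z^{-\nu}),\qquad z\to\infty.$$
\end{assumption}

Nothing more is assumed at low wealth. We define $U$ and $U'_\pm$ at $0$ by their right limits. We call $X\in{\cal X}(x)$ optimal for $U$ if $E^P|U(X_T)|<\infty$ and $E^P[U(X'_T)]\le E^P[U(X_T)]$ for all $X'\in{\cal X}(x)$ with $E^P[U(X_T')^-]<\infty$.

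\begin{assumption}\label{exist}
There are $X,Z\in{\cal X}(x)$, with proportions $\pi,\pi^0$, that are optimal for $U$ and $U_0$, respectively.
\end{assumption}

Both assumptions are in force in Sections 2 to 5. The letters $c$ and $C$ denote positive constants that depend only on $U$, $U_0$, $\nu$, $\gamma_1$ and $\gamma_2$.

\begin{remark}\label{KS}{\rm
Uniqueness of $X$ is not required. Existence follows, for example, from Kramkov and Schachermayer (1999, Theorem 2.2) if $N$ is deterministic, ${\cal K}=\mathbb R^n$, there is an equivalent local martingale measure, the value is finite, and the utility is strictly concave and $C^1$, satisfies the Inada conditions and has asymptotic elasticity less than one.}
\end{remark}

The first order condition below is of a known type, see Bouchard et al.\ (2004). We give a proof that covers our constraints.

\begin{lemma}\label{foc}
There is a finite random variable $\xi\in[U'_+(X_T),U'_-(X_T)]$ such that
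\begin{equation}\label{foc1}
E^P[\xi X'_T]\le E^P[\xi X_T]<\infty,\qquad X'\in{\cal X}(x).
\end{equation}
\end{lemma}

\pf We omit the subscript $T$. Suppose first that $X'\ge\epsilon>0$. The quotients $(U(X+h(X'-X))-U(X))/h$ increase as $h\downarrow0$, are bounded below by $U(\epsilon)-U(X)$ and have nonpositive expectation. Their limit
\begin{equation}\label{dirder}
U'_+(X)(X'-X)^+-U'_-(X)(X'-X)^-
\end{equation}
is therefore integrable with nonpositive expectation. Taking $X'=xN$ shows that $U'_+(X)<\infty$ a.s.

For a random variable $0\le\theta\le1$ put $\xi_\theta=(1-\theta)U'_+(X)+\theta U'_-(X)$. Since $\xi_\theta(X'-X)$ dominates (\ref{dirder}), the convex set
$$\Theta(X')=\{\theta: E^P[\xi_\theta(X'-X)]\le0\}$$
is closed in $L^2$ by Fatou's lemma, and hence weakly compact.

Take finitely many $X'$, all at least $\epsilon$, and restrict $\theta$ to vanish on $\{X<\epsilon\}$. As $U'_-/U'_+$ is bounded on $[\epsilon,\infty)$, the expectation $E^P[\xi_\theta(X'-X)]$ is then finite, affine and weakly continuous in $\theta$. It is also affine on the convex hull of the chosen $X'$. For each $X'$ in this hull it is nonpositive at $\theta=1_{\{X'<X\}}$. By the minimax theorem one $\theta$ works for the whole hull. So the sets $\Theta(X')$, with $X'$ bounded away from zero, have the finite intersection property. Let $\theta$ belong to all of them and put $\xi=\xi_\theta$.

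With $w=x/B$, the choice $X'=xN$ gives $E^P[\xi 1_{\{X\le w/2\}}]<\infty$. On $\{X>w/2\}$ concavity gives $\xi X\le2(U(X)-U(w/4))$. Hence $E^P[\xi X]<\infty$. For general $X'$ apply the inequality to $(1-h)X'+hxN$ and let $h\downarrow0$. \qed

The lemma also applies to $U_0$. Since $g(0)=\infty$, it gives $Z_T>0$, and we may define
$$\frac{dQ}{dP}=\frac{Z_Tg(Z_T)}{E^P[Z_Tg(Z_T)]}.$$
From now on $E$ and $E_t$ denote expectation and conditional expectation under $Q$, and stopping times are bounded by $T$. Put
$$\beta=\frac Bx,\qquad R=\frac XZ,\qquad V=\frac{xN}{Z},\qquad Y_T=\frac{\xi}{g(Z_T)},$$
so that $R_0=V_0=1$ and $1/Z_T\le\beta V_T$. Define the right-continuous process
$$Y_t=\frac{E_t[R_TY_T]}{R_t}\ \mbox{ if }R_t>0,\qquad Y_t=E_t[Y_T]\ \mbox{ if }R_t=0,$$
and let $y=Y_0$.

\begin{lemma}\label{structure}
Let $R'=X'/Z$, where $X'$ is any wealth process. The following hold under $Q$.
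\begin{enumerate}
\item[(a)] $R'$ and $Y$ are supermartingales, and $RY$ is a martingale.
\item[(b)] $YR'$ is a supermartingale up to any stopping time $\zeta$ with $R_\zeta>0$. Moreover, $E_\tau[Y_TV_T]\le Y_\tau V_\tau$ on $\{R_\tau>0\}$ for every stopping time $\tau$.
\item[(c)] If prices are continuous and ${\cal K}$ is a cone, then $V$ and $YV$ are martingales up to $\zeta_j=\inf\{t:V_t\ge j\mbox{ or }R_t\le1/j\}\wedge T$ for every $j\ge2$.
\end{enumerate}
\end{lemma}

\pf We may assume $X'\in{\cal X}(x)$. The two first order conditions read
\begin{equation}\label{foc2}
E[R'_T]\le1,\qquad E[Y_TR'_T]\le E[Y_TR_T].
\end{equation}
Let $u<t$ and $A\in{\cal F}_u$. If $A\subset\{R'_u>0\}$, follow $Z$, but on $A$ switch to $X'$ at $u$ and back at $t$. The first inequality gives $E[1_AR'_t/R'_u]\le Q(A)$, so $R'$ is a supermartingale.

If $A\subset\{R_u>0\}$, follow $X$, but on $A$ switch to $Z$ at $u$, and back at $t$ provided $R_t>0$. The second inequality gives $E[1_AR_uY_t]\le E[1_AR_uY_u]$. On $\{R_u=0\}$ we have $E_u[Y_t]=Y_u$. Since $R_tY_t=E_t[R_TY_T]$, this proves (a).

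For the first part of (b), switch from $X$ to $X'$ at $u\wedge\zeta$ and back at $t\wedge\zeta$. For the second part, switch from $X$ to $N$ at $\tau$ and stay there.

In case (c) the processes $2jZ-xN$ and $2j^2X-xN$ are positive up to $\zeta_j$, and their proportions are positive multiples of $\pi^0$ and $\pi$. They are therefore wealth processes up to $\zeta_j$. By (a) and (b), $2j-V$ and $2j^2RY-YV$ are supermartingales up to $\zeta_j$. So are $V$ and $YV$, which proves (c). \qed

By part (a), every stopping time $\tau$ satisfies
\begin{equation}\label{key}
E[(R_\tau-1)(Y_\tau-1)]=(1-E[R_\tau])+(y-E[Y_\tau]),
\end{equation}
and both terms on the right are nonnegative.

\section{Turnpike Property and Convergence Rate in General Markets}
We use the notation
$$\gamma=\sqrt{\gamma_1\gamma_2},\qquad k=\sqrt{\gamma_1/\gamma_2},\qquad \phi(u)=\min\{u^2,|u|\},\qquad {\cal E}=\beta^{\min\{2\nu,1\}}.$$
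Let $\ell_-(\rho)$ and $\ell_+(\rho)$ be the smaller and the larger of $\rho^{-\gamma_1}$ and $\rho^{-\gamma_2}$. Then
$$\ell_-(\rho)\le g(\rho z)/g(z)\le\ell_+(\rho),\qquad \rho,z>0.$$
Fix $K_0$ and $z_*\ge2$ such that
\begin{equation}\label{zstar}
\Big|\ln\frac{U'_\pm(z)}{g(z)}\Big|\le K_0z^{-\nu}\le\frac{\ln 2}{2}\min\{\gamma_1,1\},\qquad z\ge z_*/2.
\end{equation}
Our theorems are trivial when $\beta$ is bounded away from zero, so we assume in their proofs that $\beta\le\beta_0:=1/(8z_*)$.

By Lemma \ref{structure}, the terminal values $(Z,R,Y,V)=(Z_T,R_T,Y_T,V_T)$ satisfy
\begin{equation}\label{list}
\begin{array}{c}
U'_+(RZ)\le Yg(Z)\le U'_-(RZ),\qquad 1/Z\le\beta V,\\[1mm]
E[R]\le1,\qquad E[V]\le1,\qquad \max\{E[Y],E[YV]\}\le E[RY]=y<\infty.
\end{array}
\end{equation}
The next lemma uses only these properties, which will allow us to apply it to conditional laws.

\begin{lemma}\label{energy}
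Let nonnegative random variables $Z,R,Y,V$ satisfy (\ref{list}) with $\beta\le\beta_0$. Put $a=R-1$, $b=(Y-1)/\gamma$, $s=\max\{|a|,|b|\}$ and $\delta=\min\{1,Z^{-\nu}\}$. Then
\begin{equation}\label{en1}
E[\phi(s)]+(1-E[R])+(y-E[Y])\le C{\cal E}
\end{equation}
and
\begin{equation}\label{en2}
|a+b|\le(1-k)s+C(\delta+\phi(s)).
\end{equation}
If $\gamma_1=\gamma_2$, then also
\begin{equation}\label{en3}
|y-1|\le C\beta^\nu.
\end{equation}
\end{lemma}

\pf Let $A=\{Z<z_*,\ RZ\le2z_*\}$. Outside $A$ there are three cases.

If $1/2\le R\le2$, then $Z\ge z_*$, and (\ref{zstar}) gives
\begin{equation}\label{mid}
Y=R^{-\bar\gamma}+O(\delta)\quad\mbox{for some }\bar\gamma\in[\gamma_1,\gamma_2].
\end{equation}
If $R>2$, then $RZ>2z$ with $z=\max\{Z,z_*\}$, so $Y\le U'_+(2z)/g(z)\le2^{-\gamma_1/2}$. If $R<1/2$, then $Z\ge z_*$, so $Y\ge U'_-(Z/2)/g(Z)\ge2^{\gamma_1/2}$.

In all three cases $c\phi(s)+(R-1)(Y-1)\le C\delta^2$. On $A$ we have $1+R\le3z_*/Z\le3z_*\beta V$. Hence, everywhere,
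\begin{equation}\label{pointwise}
c\phi(s)+(R-1)(Y-1)\le C\delta^2+C\beta V(1+Y).
\end{equation}
The same cases give $RY\le2z_*\beta VY+CR+Y/2$. Taking expectations yields $y\le y/4+C+y/2$, so $y\le C$. Since $\delta\le\min\{1,\beta V\}^\nu$, Jensen's inequality gives $E[\delta]\le\beta^\nu$ and $E[\delta^2]\le{\cal E}$. Now (\ref{en1}) follows by taking expectations in (\ref{pointwise}) and expanding the product as in (\ref{key}).

Inequality (\ref{en2}) is clear if $s\ge1/2$, and also if $s<1/2$ and $Z<z_*$. Otherwise (\ref{mid}) gives $b=-ua+O(a^2+\delta)$ with $u=\bar\gamma/\gamma\in[k,1/k]$. Since $|1-u|\le(1-k)\max\{1,u\}$, we obtain (\ref{en2}).

If $k=1$, then $E|a+b|\le C\beta^\nu$ by (\ref{en1}) and (\ref{en2}). The identity
$$y-1=(y-E[Y])+\gamma E[a+b]+\gamma(1-E[R])$$
then proves (\ref{en3}). \qed

To pass from one stopping time to the whole path we use a quantitative form of a convergence principle of Kardaras (2010).

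\begin{lemma}\label{path}
For every stopping time $\sigma$ and $0<\lambda\le1$,
$$Q(D_\sigma>\lambda)\le C\lambda^{-2}\big(E[\phi(R_\sigma-1)]+1-E[R_\sigma]\big).$$
\end{lemma}

\pf The process $S=\sqrt R$ is a supermartingale, and
$$H:=1-E[S_\sigma]=\tfrac12E[(S_\sigma-1)^2]+\tfrac12(1-E[R_\sigma]).$$
Since $(S-1)^2\le\phi(R-1)$, it suffices to bound the probability by $CH/\lambda^2$.

Let $\tau=\inf\{t:|R_t-1|>\lambda\}\wedge\sigma$. Then $E[(S_\tau-1)^2]\le2H$. On the event $\{\sup_{t\le\sigma}|R_t-1|>\lambda\}$ we have $|S_\tau-1|\ge\lambda/3$, so this event has probability at most $18H/\lambda^2$. Outside it $[R]_\sigma\le8[S]_\tau$. Finally,
$$[S]_\tau=R_\tau-1-2\int_0^\tau S_{t-}\,dS_t .$$
Here $0\le S_-\le\sqrt2$, and the increasing process in the Doob--Meyer decomposition of $S$ has expectation at most $H$ at $\sigma$. Localization gives $E\big[[S]_\tau\big]\le2\sqrt2H$, and Markov's inequality completes the proof. \qed

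\begin{theorem}\label{general}
In every market and for $0<\lambda\le1$,
$$Q(D_T>\lambda)\le C\lambda^{-2}\beta^{\min\{2\nu,1\}}.$$
In particular, (\ref{i2}) holds with $\kappa=\min\{\nu,1/2\}$.
\end{theorem}

\pf Combine (\ref{en1}) with Lemma \ref{path} for $\sigma=T$. For the last statement use $\min\{1,u^2\}\le u$. \qed

\section{Sufficient Conditions for the Full Convergence Rate}
In this section we obtain the exponent $\nu$ for all $\nu\le1$ under either of the following conditions.
\begin{enumerate}
\item[(C)] Prices are continuous and ${\cal K}$ is a cone. In this case we put $J=1$.
\item[(P)] $\gamma_1=\gamma_2$, and $1+(\pi^0)^\top\Delta L\ge1/J$ for a constant $J\ge1$.
\end{enumerate}
In both cases $V\le JV_-$. A power or logarithmic benchmark satisfies (P) with $J=1$ whenever prices are continuous. We begin with a rough estimate near bankruptcy.

\begin{lemma}\label{crude}
There are constants $0<\rho_0<1/4$ and $c_0>0$ such that $Y_\tau\ge2^{\gamma_2}$ on $\{R_\tau\le\rho_0,\ \beta V_\tau\le c_0\}$ for every stopping time $\tau$.
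\end{lemma}

\pf Let $c_0=\rho_0/z_*$. On the given event, Markov's inequality shows that with conditional probability at least $1/2$ we have $R_T<4\rho_0$ and $\beta V_T<4c_0$. In that case $4\rho_0Z_T>z_*$, and (\ref{zstar}) gives
$$Y_T\ge U'_-(4\rho_0Z_T)/g(Z_T)\ge\tfrac12(4\rho_0)^{-\gamma_1}.$$
Hence $Y_\tau\ge E_\tau[Y_T]\ge\frac14(4\rho_0)^{-\gamma_1}$, and we choose $\rho_0$ small. \qed

The next lemma is the maximum principle. It says that the relation between wealth and marginal utility at the horizon persists at earlier times, up to an error that is a supermartingale.

\begin{lemma}\label{maxp}
Assume (C) or (P). There is a constant $C_1$, independent of the market and of $J$, with the following property. Put $\eta_t=C_1\beta^\nu(1+V_t)$. For every stopping time $\tau$ and every $\rho\in[1/2,2]$, a.s.\ on $\{\eta_\tau\le1/8\}$,
\begin{eqnarray}
R_\tau>\rho+\eta_\tau&\Longrightarrow& Y_\tau\le\ell_+(\rho),\label{up}\\
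R_\tau<\rho-\eta_\tau&\Longrightarrow& Y_\tau\ge\ell_-(\rho).\label{down}
\end{eqnarray}
\end{lemma}

\pf Since $\beta V\le\eta/C_1$, we may take $C_1$ so large that $\eta\le2$ implies $\beta V\le c_0$. Note also that $\ell_\pm(\rho)\le2^{\gamma_2}$.

{\it Case (P).} If $R_\tau\le\rho_0$, the claim follows from Lemma \ref{crude}. On $\{R_\tau>\rho_0\}$ consider the conditional law, given ${\cal F}_\tau$, of
$$\big(R_\tau Z_T,\ R_T/R_\tau,\ R_\tau^\gamma Y_T,\ V_T/V_\tau\big).$$
The function $g$ is homogeneous of degree $-\gamma$. By Lemma \ref{structure}, this law therefore satisfies (\ref{list}) with $\beta V_\tau/R_\tau$ in place of $\beta$ and $R_\tau^\gamma Y_\tau$ in place of $y$. For large $C_1$ the new value of $\beta$ is as small as we please, and (\ref{en3}) yields
$$|\ln(R_\tau^\gamma Y_\tau)|\le C(\beta V_\tau/\rho_0)^\nu\le C'\eta_\tau/C_1$$
with $C'$ independent of $C_1$. The premise of (\ref{up}) gives $\ln(R_\tau/\rho)\ge\eta_\tau/4$, and that of (\ref{down}) gives $\ln(R_\tau/\rho)\le-\eta_\tau/4$. Both implications follow once $C_1\ge4C'/\gamma$.

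{\it Case (C).} We first show that (\ref{up}) and (\ref{down}) hold at $T$, whatever the value of $\eta_T$. Put $z_\pm=z\pm(4K_0/\gamma_1)z^{1-\nu}$. For $z$ at least some $z_1\ge z_*$ we have $z_\pm\in[z/2,2z]$ and
$$|\ln(g(z_\pm)/g(z))|\ge2K_0z^{-\nu}\ge K_0z_\pm^{-\nu}.$$
By (\ref{zstar}), $U'_-(z_+)\le g(z)\le U'_+(z_-)$. Let $C_0=\max\{4K_0/\gamma_1,2z_1\}$. Monotonicity then gives, for all $z>0$ and $w\ge0$,
\begin{eqnarray*}
w>z+C_0(1+z^{1-\nu})&\Longrightarrow& U'_-(w)\le g(z),\\
w<z-C_0(1+z^{1-\nu})&\Longrightarrow& U'_+(w)\ge g(z).
\end{eqnarray*}
Take $z=\rho Z_T$ and $w=R_TZ_T$. Since $(1+z^{1-\nu})/Z_T\le3\beta^\nu(1+V_T)$, the claim at $T$ holds for $C_1\ge3C_0$.

Now let $A$ be the event on which (\ref{up}), respectively (\ref{down}), fails at $\tau$. We use upper signs in the first case and lower signs in the second. Put $\epsilon=C_1\beta^\nu$, which we may assume to be at most $1/8$, and $\ell=\ell_\pm(\rho)$. Consider
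\begin{eqnarray*}
W&=&(R-\rho\mp\eta)(Y-\ell)\\
&=&RY-(\rho\pm\epsilon)Y-\ell R\mp\epsilon(YV-\ell V)+\ell(\rho\pm\epsilon).
\end{eqnarray*}
By Lemma \ref{structure}, $W$ is a submartingale up to each $\zeta_j$.

On $A$ both factors of $W_\tau$ have the strict sign $\pm$. Let $\sigma$ be the first time after $\tau$ at which this is no longer so. By the first step $\sigma\le T$. Since the first factor is continuous and the second is right-continuous, $W_\sigma\le0$.

On $[\tau,\sigma)$ we have $W\le RY+2\ell$ and $R>\rho_0$. The last inequality is clear for the upper sign. For the lower sign we have $\eta<2$ and $Y<2^{\gamma_2}$ on $[\tau,\sigma)$, and we apply Lemma \ref{crude} at the first time from $\tau$ on at which $R\le\rho_0$. It follows that a.s.\ on $A$ we have $\zeta_j\ge\sigma$ for all large $j$. Optional sampling and the uniform integrability of $RY$ give
$$E[W_\tau1_{A\cap\{\tau\le\zeta_j\}}]\le E[(R_{\zeta_j}Y_{\zeta_j}+2\ell)1_{A\cap\{\zeta_j<\sigma\}}]\longrightarrow0 .$$
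As $W_\tau>0$ on $A$, we conclude that $Q(A)=0$. \qed

We can now prove the main result of this section.

\begin{theorem}\label{full}
Assume (C) or (P). Then, for $0<\lambda\le1$,
$$Q(D_T>\lambda)\le CJ\beta^\nu/\lambda .$$
\end{theorem}

\pf We may assume $\eta_0<\lambda/(8J)$, since otherwise the bound is trivial. Let
$$\tau=\inf\{t:\eta_t\ge\lambda/(8J)\}\wedge T.$$
As $\eta$ is a nonnegative supermartingale with $\eta\le J\eta_-$, we have
\begin{equation}\label{stop}
\eta_\tau\le\lambda/8,\qquad Q(\tau<T)\le8J\eta_0/\lambda,\qquad E[\eta_\tau^2]\le\lambda\eta_0 .
\end{equation}
Apply Lemma \ref{maxp} for all rational $\rho$. If $3/4\le R_\tau\le7/4$, we get
$$\ell_-(R_\tau+\eta_\tau)\le Y_\tau\le\ell_+(R_\tau-\eta_\tau).$$
In this range, therefore, $Y_\tau\le R_\tau^{-\gamma_1}+C\eta_\tau$ when $R_\tau\ge1$, and $Y_\tau\ge R_\tau^{-\gamma_1}-C\eta_\tau$ when $R_\tau\le1$. If $R_\tau>7/4$, then $Y_\tau\le(3/2)^{-\gamma_1}$. If $R_\tau<3/4$, then $Y_\tau\ge(7/8)^{-\gamma_1}$. In every case
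$$c\phi(R_\tau-1)+(R_\tau-1)(Y_\tau-1)\le C\eta_\tau^2 .$$
Taking expectations and using (\ref{key}) and (\ref{stop}), we obtain
$$E[\phi(R_\tau-1)]+1-E[R_\tau]\le C\lambda\eta_0.$$
Lemma \ref{path} gives $Q(D_\tau>\lambda)\le C\eta_0/\lambda$. It remains to add $Q(\tau<T)$ and recall that $\eta_0=2C_1\beta^\nu$. \qed

We next pass to the physical measure. Superscripts indicate the horizon.

\begin{corollary}\label{physical}
Let a market on $[0,\infty)$ satisfy $N_T\ge e^{rT}$ with $r>0$. For every horizon let Assumption \ref{exist} and either (C) or (P) hold, with the same $J$. Fix $x,t>0$, let $\Lambda^T$ be the density of $P$ with respect to $Q^T$ on ${\cal F}_t$, and assume
\begin{equation}\label{contig}
\lim_{m\to\infty}\limsup_{T\to\infty}P(\Lambda^T>m)=0 .
\end{equation}
Then
$$\lim_{u\to\infty}\limsup_{T\to\infty}P\big(D^T_t>ue^{-r\nu T}\big)=0 .$$
\end{corollary}

\pf For $A\in{\cal F}_t$ we have $P(A)\le P(\Lambda^T>m)+mQ^T(A)$. Apply Theorem \ref{full} and let $T$, $u$ and $m$ tend to infinity in this order. \qed

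\begin{remark}{\rm
The same argument transfers Theorems \ref{general} and \ref{convex}. Condition (\ref{contig}) holds in the following cases.
\begin{enumerate}
\item For $U_0=\ln$ we have $Q^T=P$. All our bounds then hold under $P$ over the whole horizon.
\item Let $L$ be a L\'evy process, $N_t=e^{rt}$, and $U_0$ a power utility whose optimal portfolio $\pi^0$ is a constant independent of $T$ (see Nutz (2012, Theorem 3.2) for conditions). Independence of increments shows that $Q^T$ restricted to ${\cal F}_t$ does not depend on $T\ge t$. If prices are positive, $\pi^0\ge0$ and $\sum_i\pi^0_i<1$, then (P) holds with $J=1/(1-\sum_i\pi_i^0)$.
\item For the one-factor diffusion models of Guasoni et al.\ (2014, Lemma 2.18), the density of $Q^T$ on ${\cal F}_t$ converges in probability to that of a measure equivalent to $P$. This class includes incomplete stochastic volatility models.
\end{enumerate}}
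\end{remark}

\section{Convergence Rate under Convex Constraints}
In this section prices are continuous, ${\cal K}$ is arbitrary and $\gamma_1<\gamma_2$. (Equality is covered by (P).) If borrowing is restricted, $V$ need not be a local martingale and the proof of Lemma \ref{maxp} breaks down. Put $a_t=R_t-1$ and $b_t=(Y_t-1)/\gamma$, and let $s$ and $\delta$ be the terminal variables of Lemma \ref{energy}. The function $w$ in the next proof is the weak type function of Burkholder (1984) in rotated coordinates.

\begin{lemma}\label{burk}
For $0<\lambda\le1$,
\begin{equation}\label{bk}
E[(s\wedge\lambda)^2]\le(1-k)E[s(s\wedge\lambda)]+CE[\delta(s\wedge\lambda)]+C\lambda{\cal E}.
\end{equation}
\end{lemma}

\pf Define $w(a,b)=m(m-|a+b|)$ with $m=\max\{|a|,|b|\}\wedge\lambda$, and put $\bar w(a,b)=\lambda^2-\lambda|a+b|$. Inside the square $\max\{|a|,|b|\}<\lambda$ we have $w=-ab$, and outside it $w=\bar w$. If $\iota\in\{-1,1\}$ satisfies $\iota(a+b)=|a+b|$, then
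$$\bar w(a,b)+ab=(\lambda-\iota a)(\lambda-\iota b).$$
Hence $w\le\bar w$ everywhere, and $\bar w\le-ab$ when $|a|\le\lambda\le\max\{|a|,|b|\}$.

Let $\tau$ be the first time at which $(a_t,b_t)$ is outside the open square, or $T$ if there is no such time. Since $R$ is continuous, $|a_\tau|\le\lambda$. Put
$$d=a_\tau+b_\tau-E_\tau[a_T+b_T]\ge0.$$
If the square is never left, then $w(a_T,b_T)=-a_\tau b_\tau$. Otherwise Jensen's inequality gives
$$E_\tau[w(a_T,b_T)]\le E_\tau[\bar w(a_T,b_T)]\le\bar w(a_\tau,b_\tau)+\lambda d\le-a_\tau b_\tau+\lambda d .$$
Now $E[a_\tau b_\tau]\ge0$ by (\ref{key}), and $E[d]\le(1-E[R_T])+(y-E[Y_T])/\gamma\le C{\cal E}$ by (\ref{en1}). Therefore
$$E[(s\wedge\lambda)^2]\le E[(s\wedge\lambda)|a_T+b_T|]+C\lambda{\cal E}.$$
Inserting (\ref{en2}) and using (\ref{en1}) once more proves (\ref{bk}). \qed

We now integrate (\ref{bk}) in $\lambda$, in the spirit of the integration method described in Os\c{e}kowski (2012).

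\begin{theorem}\label{convex}
Assume that prices are continuous and $\gamma_1<\gamma_2$. Let $\omega=\beta^{\min\{\nu,\nu_*\}}$ if $\nu\ne\nu_*$, and $\omega=\beta^\nu(1+|\ln\beta|)$ if $\nu=\nu_*$. Then, for $0<\lambda\le1$,
$$Q(D_T>\lambda)\le C(\omega/\lambda)^{1/\nu_*}.$$
In particular, $Q(D_T>\lambda)\le C\omega/\lambda$.
\end{theorem}

\pf Put $q=1/\nu_*=2/(1+k)\in(1,2)$ and note that ${\cal E}\le\omega^q$. Let $H_\lambda(u)=u^2/2$ for $|u|\le\lambda$ and $H_\lambda(u)=\lambda|u|-\lambda^2/2$ otherwise. The function $h(\lambda)=E[H_\lambda(s)]$ has derivative $E[(s-\lambda)^+]$, and
$$E[(s\wedge\lambda)^2]=2h-2\lambda h',\qquad E[s(s\wedge\lambda)]=2h-\lambda h'.$$
Thus (\ref{bk}) reads
$$2kh-(1+k)\lambda h'\le CE[\delta(s\wedge\lambda)]+C\lambda{\cal E}.$$
Since $2k/(1+k)=2-q$, this gives
\begin{equation}\label{ode}
-(\lambda^{q-2}h)'\le C\lambda^{q-3}E[\delta(s\wedge\lambda)]+C\lambda^{q-2}{\cal E}.
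\end{equation}
Let $G=\sup_{0<\lambda\le1}\lambda^{q-2}h(\lambda)$, which is finite because $h(\lambda)\le\lambda E[s]$. We integrate (\ref{ode}) up to $1$ and use $h(1)\le E[\phi(s)]\le C{\cal E}$ to get
\begin{equation}\label{G}
G\le C{\cal E}+CE[\delta(s\wedge1)^{q-1}].
\end{equation}

By the definition of $G$, we have $Q(s\wedge1>\lambda)\le2G\lambda^{-q}$ for all $\lambda>0$. Hence, for any event $A$,
$$E[(s\wedge1)^{q-1}1_A]\le\int_0^\infty\min\{Q(A),2Gu^{-q/(q-1)}\}du\le CG^{1-\nu_*}Q(A)^{\nu_*}.$$
Apply this to $A=\{\delta>u\}$, whose probability is at most $\beta u^{-1/\nu}$, and integrate over $0<u<1$. We find
$$E[\delta(s\wedge1)^{q-1}]\le CG^{1-\nu_*}\Big(\beta^\nu+\beta^{\nu_*}\int_{\beta^\nu}^1u^{-\nu_*/\nu}du\Big)\le CG^{1-\nu_*}\omega .$$
Together with (\ref{G}) and Young's inequality, this gives $G\le C\omega^q$.

Finally let $\tau=\inf\{t:|a_t|\ge\lambda\}\wedge T$. The function $H_\lambda$ is convex with Lipschitz constant $\lambda$, and $E|a_\tau-E_\tau[a_T]|\le1-E[R_T]$. Hence
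$$\tfrac12E[a_\tau^2]=E[H_\lambda(a_\tau)]\le h(\lambda)+\lambda(1-E[R_T])\le C\omega^q\lambda^{2-q}.$$
It\^o's formula gives $E\big[[R]_\tau\big]\le E[a_\tau^2]+2\lambda(1-E[R_T])$, which obeys the same bound. The event $\{D_T>\lambda\}$ is contained in $\{|a_\tau|=\lambda\}\cup\{[R]_\tau>\lambda^2\}$, so Markov's inequality proves the theorem. \qed

\section{Sharpness of the Convergence Rates}
In this section $x=1$, $N_t=e^{rt}$ with $r>0$, and $B=e^{-rT}$. In the first three examples the utilities are fixed and the market varies with $T$. They show that the exponents in (\ref{i2}) are optimal. We then construct one L\'evy market that works for all large $T$. The next lemma reverses the construction of Section 2.

\begin{lemma}\label{template}
Let $R,V,Y$ be positive processes under a measure $Q$, with $R_0=V_0=1$ and finitely many terminal values. Suppose that $R$, $Y$ and $RY$ are martingales and that $V$ and $YV$ are supermartingales. Put $Z=N/V$ and $X=RZ$, and suppose that
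\begin{equation}\label{match}
Y_T=U'(X_T)/g(Z_T).
\end{equation}
Let $dP/dQ$ be proportional to $1/(Z_Tg(Z_T))$. In the market with stocks $Z$ and $X$ and the no-borrowing constraint ${\cal K}=\{\pi_1+\pi_2\le1\}$, the process $Z$ is optimal for $U_0$, the process $X$ is optimal for $U$, and $Q$ is the myopic measure. If $V$ and $YV$ are martingales, the same holds for ${\cal K}=\mathbb R^2$.
\end{lemma}

\pf After multiplication by $1/Z$ the three asset prices become $V,1,R$, and after multiplication by $Y/Z$ they become $YV,Y,RY$. In both cases the stocks are martingales and the safe asset is a supermartingale. The safe asset is held in nonnegative amounts, unless it is a martingale. So $R'=X'/Z$ and $YR'$ are supermartingales for every $X'\in{\cal X}(1)$. This is (\ref{foc2}), and optimality follows from concavity. \qed

\begin{example}[the exponent $\nu$]{\rm
Let $g(z)=z^{-\gamma}$ and $U'(z)=z^{-\gamma}(1+z^{-\nu})$. Let $V$ be a continuous martingale which from time $1$ on equals $1/2$ or $3/2$. Let $Y$ be constant and $R=1+u(V-1)$. Condition (\ref{match}) requires $R_T^{-\gamma}(1+(BV_T/R_T)^\nu)$ to take the same value in both states. This determines $u$, and
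$$\gamma u\sim\big((3/2)^\nu-(1/2)^\nu\big)B^\nu,\qquad B\to0.$$
Thus $D_1\ge cB^\nu$ a.s.\ in a market that satisfies both (C) and (P).}
\end{example}

In the next two examples $U$ is a smooth strictly concave utility with
\begin{equation}\label{Uex}
U'(e)=e^{\gamma}g(1),\qquad U'(z)=g(z)\ \mbox{ for large }z.
\end{equation}
It satisfies Assumption \ref{utility} for every $\nu\le1$.

\begin{example}[the exponent $1/2$]{\rm
Let $g(z)=z^{-\gamma}$ and let $u>0$ be small. All uncertainty is resolved by one jump at time $1$, with the three outcomes
$$(Z_T,R_T,Y_T)=(1,e,e^\gamma)\quad\mbox{or}\quad\big(u^{-2},1\pm u,(1\pm u)^{-\gamma}\big).$$
Each satisfies (\ref{match}). Determine their probabilities from the linear equations $E[R_T]=1$ and $E[(R_T-1)(Y_T-1)]=0$. The first outcome gets a probability of order $u^2$, and the others get $1/2+O(u)$. Put $Y_0=E[Y_T]$ and define $T$ by
$$B=\max\{E[1/Z_T],\ E[Y_T/Z_T]/Y_0\}\le Cu^2.$$
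Lemma \ref{template} applies with $V_T=1/(BZ_T)$, and $D_1\ge u\ge c\sqrt B$ a.s.}
\end{example}

\begin{example}[the exponent $\nu_*$]{\rm
We adapt the staircase of Faraco (2003); see Boros et al.\ (2013) for its relation to Burkholder's functions. Let $\gamma_1<\gamma_2$. Choose $g$ so that $-zg'(z)/g(z)\in[\gamma_1,\gamma_2]$ is a smooth $6$-periodic function of $\ln z$, equal to $\gamma_2$ on $[-1,0]$ and to $\gamma_1$ on $[2,3]$. Fix a large integer $m$ and put $u_i=i/m$. Choose an integer $l$ with $e^{-6l}\le m^{-2}$ such that $U'=g$ on $[e^{6l-1},\infty)$.

Start from $(R_0,Y_0)=(1,e^{\gamma u_1})$. For $i=1,\dots,m$ make the following two moves, unless the process has stopped.
\begin{enumerate}
\item $R$ moves from $e^{u_{i-1}}$ to $e^{u_i}$ or to $e^{-ku_i}$. In the second case stop and put $Z_T=e^{6l}$.
\item If $i<m$, then $Y$ moves from $e^{\gamma u_i}$ to $e^{\gamma u_{i+1}}$ or to $e^{-k\gamma u_i}$. In the second case stop and put $Z_T=e^{6l+2}$.
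\end{enumerate}
If the process never stops, it ends at $(e,e^\gamma)$ and we put $Z_T=1$. Since $k\gamma_2=\gamma$ and $k\gamma=\gamma_1$, we have $Y_T=R_T^{-\gamma_2}$ after a stop of the first kind and $Y_T=R_T^{-\gamma_1}$ after a stop of the second kind. Together with (\ref{Uex}), this gives (\ref{match}).

Each move is carried out by a continuous martingale on its own subinterval of $[0,1]$, namely the conditional expectation of a two-valued function of a Brownian increment. As $R$ and $Y$ never move together, $RY$ is a martingale. By convexity of the exponential function, each move in round $i$ stops with probability at least $1/((1+k)i+1)$. The probability of never stopping is therefore at most
$$\prod_{i<m}\Big(1-\frac1{(1+k)i+1}\Big)^2\le Cm^{-2/(1+k)}=Cm^{-1/\nu_*}.$$
Define $T$ and $V$ by
$$B=\frac{E[Y_T/Z_T]}{Y_0}\le Cm^{-1/\nu_*},\qquad V_t=\frac{E_t[Y_T/Z_T]}{BY_t}.$$
Then $YV$ is a martingale, and so is $V$ during the moves of $R$. During a move of $Y$ the product $YV$ is affine in $Y$, so $V=c_1-c_2/Y$. Here $c_2\ge0$, because $V$ takes its smallest possible value on the branch where $Y$ falls. Thus $V$ is concave in $Y$ and is a supermartingale.

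Lemma \ref{template} applies. The market has continuous prices, and $Y_TV_T/Y_0$ is the $Q$-density of an equivalent martingale measure. After the first move $|R-1|\ge k/(2m)$. Hence $D_1\ge cB^{\nu_*}$ a.s. Comparison with Theorem \ref{full} shows that the loss is caused by the borrowing constraint.}
\end{example}

\begin{theorem}\label{levy}
Let $r>0$, $0<\epsilon<1/2$ and $U_0=\ln$. There is a smooth strictly concave utility with $U(z)=\ln z$ for $z\ge2$, and an arbitrage-free exponential L\'evy market with two stocks and no constraint, with the following properties. The logarithmic investor holds only the first stock. For all large $T$, the investor with utility $U$ holds at least the proportion $e^{-(1/2+\epsilon)rT}$ in the second stock at almost every time $t\le1$ before the first jump. In particular,
$$P\big(D_1\ge ce^{-(1/2+\epsilon)rT}\big)\ge c$$
for all large $T$, with $c>0$ independent of $T$.
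\end{theorem}

\pf In this proof constants may depend on the market but not on $T$.

{\it The market.} Let $1<m<2$ and $\mu>0$. Jumps arrive with Poisson intensity $\mu$ and carry independent marks $s_i\in(0,1)$ with law $F(ds)=ms^{m-1}ds$. We use the natural filtration and write $F[\cdot]$ for integration against $F$. Put
$$\psi(s)=s^{-1/2}-1,\qquad \chi(s)=s^{-1}-1,\qquad \kappa_0=F[\chi]+1,$$
and $b_1=\mu(F[\chi]+\kappa_0)$, $b_2=b_1-\mu F[\psi]$. Choose $m$ close to $1$ and then $\mu$ small, so that
\begin{equation}\label{choice}
\mu+(m-\tfrac12)(r+b_1+\mu)<(\tfrac12+\epsilon)r .
\end{equation}
With products taken over the jumps up to time $t$, the stock prices are
$$S^1_t=e^{(r+b_1)t}\prod s_i,\qquad S^2_t=e^{(r+b_2)t}\prod\sqrt{s_i}.$$
We have $1/2<b_2/b_1<1$, and $(1-\sqrt s)/(1-s)$ takes all values in $(1/2,1)$. Hence there is a function $p$, bounded above and away from zero, with $\mu F[p(1-s)]=b_1$ and $\mu F[p(1-\sqrt s)]=b_2$. Changing the L\'evy measure to $\mu pF$ gives an equivalent martingale measure.

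Let a wealth process $X'$ hold the proportion $\alpha$ in $S^2$ and the proportion $\vartheta$ in the bank. At a jump, $R'=X'/S^1$ is multiplied by
$$j(s)=1+\alpha\psi(s)+\vartheta\chi(s).$$
Between jumps its logarithmic derivative is $-\mu(F[j-1]+\kappa_0\vartheta)$. Nonnegativity of wealth forces $j\ge0$, and hence $\vartheta\ge0$. So $R'$ is a $P$-supermartingale, and between jumps it grows at rate at most $\mu$. It follows that $Z=S^1$ and $Q=P$.

Let $U'(z)=(1+f(z))/z$, where $f$ is smooth and nonincreasing, $f=1$ on $(0,1]$ and $f=0$ on $[2,\infty)$. Then $U\le\ln$, and an optimal $X>0$ exists by Remark \ref{KS}. From now on $\alpha$, $\vartheta$ and $j$ refer to $X$. We have
$$M_t:=R_tY_t=1+H_t,\qquad H_t=E_t[f(X_T)]\in[0,1].$$

{\it Optimality before the first jump.} Until the first jump all adapted processes are deterministic. A hat will denote the value just after a first jump at time $t$ with mark $s$. The event of no jump in $[0,1]$ has probability $e^{-\mu}$. By Theorem \ref{general}, for large $T$ we therefore have $R_t\ge1/2$ for $t\le1$ before the first jump. At such times $V_t\le1$. Since $f\le2U'$, Lemma \ref{structure}(b) gives
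\begin{equation}\label{H}
H_t\le2BE_t[Y_TV_T]\le2BM_tV_t/R_t\le8B .
\end{equation}

Take a competing strategy with data $\tilde\alpha,\tilde\vartheta,\tilde j$ and ratio $R'>0$. By Lemma \ref{structure}(b), $\Gamma=MR'/R$ is a supermartingale. Before the first jump this means $\dot\Gamma+\mu F[\hat\Gamma-\Gamma]\le0$ for almost all $t$, while $\dot M+\mu F[\hat M-M]=0$. Inserting the dynamics of $R$ and $R'$ gives
\begin{equation}\label{lfoc}
F\Big[\Big(\frac{\hat M}{Mj}-1\Big)(\tilde j-j)\Big]\le\kappa_0(\tilde\vartheta-\vartheta).
\end{equation}

First take $(\tilde\alpha,\tilde\vartheta)=(\alpha^+,0)$. Then $\kappa_0\vartheta\le F[I]$ with $I=(\hat M/(Mj)-1)(j-\tilde j)$. Where $j\ge1$ we have $0\le j-\tilde j\le\vartheta\chi$, so $I\le\vartheta\chi$. Where $j<1$ we have $\tilde j=1$ and
$$I\le\Big(1-\frac1{Mj}\Big)(1-j).$$
This is positive only if $j>1/M$, in which case both factors are at most $H$. Hence $\kappa_0\vartheta\le\vartheta F[\chi]+H^2$, that is,
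\begin{equation}\label{theta}
\vartheta\le H^2 .
\end{equation}

Next take $(\tilde\alpha,\tilde\vartheta)=(\alpha+1,\vartheta)$. Then (\ref{lfoc}) gives $F[\hat M\psi/j]\le MF[\psi]$. By (\ref{theta}),
$$1/j\ge1-\min\{1,(j-1)^+\}\ge1-(\alpha^++H)s^{-1/2}.$$
Since $F[1/s]<\infty$, we obtain from (\ref{H}) that
\begin{equation}\label{alpha}
F[\hat H\psi]\le HF[\psi]+2(\alpha^++H)F[1/s]\le C(\alpha^++B).
\end{equation}

{\it The lower bound.} Put $s_0=\frac13e^{-(r+b_1+\mu)T}$. By (\ref{choice}) we have $r+b_1+\mu<2r$, so $\vartheta\le64B^2\le s_0$ for large $T$. Suppose that $\alpha_t\le\sqrt{s_0}$ and that the first jump occurs at $t$ with a mark $s\le s_0$. If there is no further jump before $T$, then
$$X_T\le e^{\mu T}j(s)\,s\,e^{(r+b_1)T}\le\frac{s+\alpha^+\sqrt s+\vartheta}{3s_0}\le1 .$$
Thus $\hat H\ge e^{-\mu T}$ for $s\le s_0$, and $F[\hat H\psi]\ge ce^{-\mu T}s_0^{m-1/2}$. By (\ref{alpha}), in all cases
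$$\alpha_t^+\ge\min\big\{\sqrt{s_0},\ ce^{-\mu T}s_0^{m-1/2}-B\big\}.$$
By (\ref{choice}) the right side exceeds $e^{-(1/2+\epsilon)rT}$ for large $T$. On the event of no jump in $[0,1]$ we then have
$$\ln R_1\le-\mu F[\psi]e^{-(1/2+\epsilon)rT},$$
which proves the last statement. \qed

\begin{remark}{\rm
The two utilities differ only at low wealth, which is reached after a crash that leaves a fraction of order $B$ of the first stock. Such a crash leaves a fraction of order $\sqrt B$ of the second stock. That stock is the cheaper insurance, and a position of about $\sqrt B$ is needed for it to have an effect. Condition (P) excludes crashes of this depth.}
\end{remark}

\section{Conclusions}
In this paper we find the optimal market-independent exponents for the turnpike property, measured under the myopic measure by the ratio of the optimal wealth processes and its quadratic variation. Incompleteness alone does not slow convergence: with continuous prices and a cone constraint the Black--Scholes rate holds for every benchmark whose relative risk aversion is bounded above and away from zero. A borrowing constraint combined with nonconstant risk aversion can cap the exponent at $(1+\sqrt{\gamma_1/\gamma_2})/2$. Crashes of unbounded depth can cap it at $1/2$, and L\'evy markets come arbitrarily close to this value. We have not decided whether the logarithm in Theorem \ref{convex} is needed when $\nu=\nu_*$. Turning our estimates into pointwise bounds for feedback controls in incomplete Markov models requires regularity of the value function and is not attempted here.

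\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Astala, K. (1994). Area distortion of quasiconformal mappings. {\it Acta Math.} 173, 37--60.
\item Astala, K., Faraco, D. and Sz\'ekelyhidi, L. (2008). Convex integration and the $L^p$ theory of elliptic equations. {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.} 7, 1--50.
\item Bian, B. and Zheng, H. (2015). Turnpike property and convergence rate for an investment model with general utility functions. {\it J. Econom. Dynam. Control} 51, 28--49. arXiv:1409.7802.
\item Bian, B. and Zheng, H. (2019). Turnpike property and convergence rate for an investment and consumption model. {\it Math. Financ. Econ.} 13. arXiv:1808.04265.
\item Boros, N., Sz\'ekelyhidi, L. and Volberg, A. (2013). Laminates meet Burkholder functions. {\it J. Math. Pures Appl.} 100. arXiv:1109.4865.
\item Bouchard, B., Touzi, N. and Zeghal, A. (2004). Dual formulation of the utility maximization problem: the case of nonsmooth utility. {\it Ann. Appl. Probab.} 14, 678--717.
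\item Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. {\it Ann. Probab.} 12, 647--702.
\item Cox, J. and Huang, C. (1992). A continuous-time portfolio turnpike theorem. {\it J. Econom. Dynam. Control} 16, 491--507.
\item Dybvig, P., Rogers, L. C. G. and Back, K. (1999). Portfolio turnpikes. {\it Rev. Financ. Stud.} 12, 165--195.
\item Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20, 889--909.
\item Guasoni, P., Kardaras, C., Robertson, S. and Xing, H. (2014). Abstract, classic, and explicit turnpikes. {\it Finance Stoch.} 18, 75--114. Numbering as in arXiv:1101.0945.
\item Huang, C. and Zariphopoulou, T. (1999). Turnpike behavior of long-term investments. {\it Finance Stoch.} 3, 15--34.
\item Huberman, G. and Ross, S. (1983). Portfolio turnpike theorems, risk aversion, and regularly varying utility functions. {\it Econometrica} 51, 1345--1362.
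\item Kardaras, C. (2010). The continuous behavior of the num\'eraire portfolio under small changes in information structure, probabilistic views and investment constraints. {\it Stochastic Process. Appl.} 120, 331--347.
\item Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. {\it Ann. Appl. Probab.} 9, 904--950.
\item Nutz, M. (2012). Power utility maximization in constrained exponential L\'evy models. {\it Math. Finance} 22. arXiv:0912.1885.
\item Os\c{e}kowski, A. (2012). {\it Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser.
\item Xing, H. (2017). Stability of the exponential utility maximization problem with respect to preferences. {\it Math. Finance} 27. arXiv:1205.6160.
\item Yamamichi, H. (2025). Convergence rates for portfolio turnpikes in stochastic factor models. arXiv:2512.00346.
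\end{list}

\end{document}
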